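# Average-case robust controller synthesis by convex programming for large plants with i.i.d. parameter errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Random sampling can estimate the average performance of a controller over a family of plants, but it leaves a nonconvex minimization to be carried out. In this paper it is shown that, for a class of large plants, the average-case problem reduces to a convex program. The plant is a discrete-time linear system with an uncertain block of $p$ rows, whose entries are constant in time and i.i.d. with a symmetric log-concave law. An example is a uniformly distributed interval matrix with equal widths. The nominal plant satisfies regularity conditions quantified by a number $\kappa$, and $p$ exceeds a fixed power of $\kappa/\varepsilon$, where $\varepsilon$ is the accuracy. Under these assumptions, stabilizability has a sharp threshold, given by the smallest achievable peak Frobenius norm of a closed-loop map. Below the threshold, a deterministic polynomial-time algorithm finds a controller that stabilizes nearly every plant. Above it, every strictly causal linear time-invariant controller, of any order and gain, stabilizes only an exponentially small fraction of the plants. When the disturbance enters through the same channel as the uncertainty, the algorithm also minimizes the expected normalized $H_2$ cost over all such controllers, to within $\varepsilon$. The main tool is a lower bound for the determinant of a randomly perturbed matrix, with no assumption on the unperturbed matrix.

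*Keywords:* Robust control; Average performance; Interval matrices; Convex optimization; Random determinants

## 1. Introduction

Worst-case questions about interval matrices, such as whether all members are stable or nonsingular, are NP-hard (Nemirovskii, 1993; Poljak & Rohn, 1993). Worst-case designs can also be very conservative. For these reasons Vidyasagar (2001) proposed to put a probability measure on the plants and to minimize an *expected* cost. His costs include the indicator of instability, and $J/(1+J)$ with $J$ a closed-loop $H_2$-norm. One would like to come within $\varepsilon$ of the infimum, which he calls finding a *Type 1* near minimum. His efficient algorithms deliver a *Type 3* near minimum, which nearly matches all controllers outside a set of small measure. That set may contain every stabilizing controller.

Later work reduced the required number of samples (Koltchinskii et al., 2000; Alamo, Tempo, & Camacho, 2009), or obtained tractable designs from convex sufficient conditions and upper bounds (Calafiore & Campi, 2006; Umenberger & Schön, 2018). The average quadratic cost is now also studied under the name of domain randomization. Fujinami et al. (2025) prove global convergence of a gradient method over static state feedbacks, provided that the diameter of the plant family is below an inverse power of the trace of a Riccati solution. This bound shrinks as the dimension grows. See Nguyen-Le and Matni (2026) and Cui and Braatz (2026) for further gradient methods.

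Here we find Type 1 near minima over dynamic output feedback controllers of *all orders*, for perturbations whose norm does not shrink with the dimension. Let the uncertain block have $p$ rows and i.i.d. symmetric log-concave entries of variance $\sigma^2/p$. Let $H$ be the nominal closed-loop map from the disturbance to the performance output, and $ZH$ the map seen by the uncertain block. Write

$$\|X\|_{\rm r}:=p^{-1/2}\|X\|_F$$

for the normalized Frobenius norm. For a well-conditioned nominal plant and large $p$, the following are proved.

1. *Robust stabilization* (Theorem 5). Let $\beta_*$ be the infimum of $\max_\omega\|ZH\|_{\rm r}$ over nominally stabilizing controllers. If $\sigma\beta_*\le1-\varepsilon$, some controller stabilizes with probability close to one. If $\sigma\beta_*\ge1+\varepsilon$, every controller stabilizes with exponentially small probability.
2. *$H_2$-norm minimization* (Theorem 6 and Corollary 1). Suppose the disturbance enters with the uncertainty. Then the best attainable squared $H_2$-norm per channel is, to the prescribed accuracy, the infimum of
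$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\|H\|_{\rm r}^2}{1-\sigma^2\|ZH\|_{\rm r}^2}\,d\omega .$$

Both criteria are convex in the Youla parameter, and near-optimal controllers are found in polynomial time without sampling.

For a *fixed* system these expressions are not new. The stability of large random systems goes back to May (1972). The Frobenius criterion appears in the study of deformed random matrices (Biane & Lehner, 2001; Bordenave & Capitaine, 2016). Ahmadian, Fumarola, and Miller (2015) derive both the criterion and the above integrand by a diagrammatic expansion. Peak Frobenius norms were used for design, with another purpose, by van Diggelen and Glover (1994).

The contribution here is the optimality over all controllers. A competing controller may have any order and gain, may place poles arbitrarily near the unit circle, and need not stabilize the nominal plant. Limit theorems for bounded deformations do not cover it. Indeed, Ahmadian et al. observe that a few extreme singular values can make the Frobenius criterion misleading. We therefore prove a determinant inequality that is uniform over all matrices (Theorem 1). It gives a formula for the total instability of the closed loop under any controller (Theorem 2). A deterministic construction (Theorem 3) then converts any controller with a non-negligible chance of success into a nearly as good point of the convex program.

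## 2. The average-case synthesis problem

Transfer functions are written in the delay variable $z$, so a stable one has no poles in the closed unit disc. The symbol $\int f$ denotes the mean of $f$ over the circle $z=e^{i\omega}$, and $\|\cdot\|$ is the operator norm. The letter $c$ denotes an absolute constant that may change from line to line, while $c_0,\dots,c_3$ are fixed absolute constants.

### 2.1. Plants, controllers and costs

The plant has real coefficients and is given by

$$
\begin{aligned}
x_{t+1}&=Ax_t+B_1w_t+B_2u_t, & v_t&=C_1x_t+D_1u_t,\\
y_t&=C_2x_t+D_2w_t, & w_t&=d_t+\Delta Zv_t .
\end{aligned}\tag{2.1}
$$

Here $x_t\in\mathbb R^n$ is the state, $u_t$ the control, $y_t$ the measurement, $v_t$ the performance output and $d_t\in\mathbb R^p$ the disturbance. The matrix $Z$ is fixed. The uncertainty

$$\Delta=\sigma p^{-1/2}\,\Xi\in\mathbb R^{p\times q}$$

is drawn once and is unknown to the designer. *Throughout, the entries of $\Xi$ are i.i.d., with a symmetric log-concave density of variance one.* Uniform and Gaussian entries are both allowed.

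If $B_1=I$, $D_2=0$, $Zv=x$ and the entries are uniform, then the state matrix $A+\Delta$ is an interval matrix of half-width $\sigma\sqrt{3/n}$. If $B_1=[I\ \ 0]$, $D_2=[0\ \ I]$ and $Zv=(x,u)$, then the whole system matrix is uncertain. State feedback is obtained with $B_1=D_2=I$ and $C_2=A$, since then $y_t=x_{t+1}-B_2u_t$.

Let $\mathcal K$ be the set of all finite-dimensional, strictly causal, linear time-invariant controllers from $y$ to $u$. Let $\mathcal K_0$ consist of those that stabilize the nominal plant, for which $\Delta=0$. For $K\in\mathcal K$, the closed-loop map from $w$ to $v$ has the form $H_K=zC_K(I-zA_K)^{-1}B_K$, where $A_K$ is the nominal closed-loop state matrix. The perturbed state matrix $A_K^\Delta=A_K+B_K\Delta ZC_K$ satisfies

$$\det(I-zA_K^\Delta)=\det(I-zA_K)\,\det(I-\Delta ZH_K(z)).\tag{2.2}$$

We say that $K$ *stabilizes* the plant if all eigenvalues of $A_K^\Delta$ lie in the open unit disc. The perturbed map from $d$ to $v$ is

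$$R=H_K(I-\Delta ZH_K)^{-1}.$$

Put $V(\Delta,K):=\int\|R\|_{\rm r}^2$ if $K$ stabilizes the plant, and $V(\Delta,K):=\infty$ otherwise. The $H_2$ objective of Vidyasagar (2001), for the map $R$ with the constant weight $p^{-1/2}$, is

$$f(K):=E\,\varphi(V(\Delta,K)),\qquad \varphi(V):=\frac{\sqrt V}{1+\sqrt V},\quad\varphi(\infty):=1.\tag{2.3}$$

### 2.2. Assumptions on the nominal plant

Suppose gains $F,L$ are given such that $A+B_2F$ and $A-LC_2$ are stable. Introduce the signals

$$\hat x_{t+1}=A\hat x_t+B_2u_t+L\nu_t,\qquad \nu=y-C_2\hat x,\qquad \tilde u=u-F\hat x .$$

Then $v=T_1w+T_2\tilde u$ and $\nu=T_3w$, with $T_1,T_2,T_3$ stable. Under any $K\in\mathcal K$ we have $\tilde u=Q\nu$ for a real rational $Q$ with $Q(0)=0$, and

$$H_K=T_1+T_2QT_3=:H_Q.\tag{2.4}$$

The map $Q$ is realized on the states of the observer and the controller, with state matrix $A_K$. Hence its poles, counted with multiplicity, are among the zeros of $\det(I-zA_K)$. Conversely, each stable $Q$ with $Q(0)=0$ defines a controller $K_Q\in\mathcal K_0$ through $u=F\hat x+Q\nu$.

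The following assumptions involve a number $\kappa\ge2$.

**(A1)** $T_3T_3^*=I$ on the unit circle.

**(A2)** On the unit circle, $T_1,T_2,T_3$ and their first two derivatives in $\omega$ have norm at most $\kappa$, and $(ZT_2)^*ZT_2\succeq\kappa^{-2}I$. Also, $\|Z\|\le\kappa$ and $q\le\kappa p$.

Assumption (A1) holds, after rescaling $y$, when $L$ is a stabilizing Kalman predictor gain with nonsingular innovation covariance. For state feedback, $L=I$ gives $T_3=I$. The lower bound in (A2) is a quantitative form of the usual exclusion of zeros on the unit circle. These assumptions concern one nominal design, and place no restriction on the competing controllers.

## 3. Two convex programs and an algorithm

For stable $Q$ with $Q(0)=0$, define

$$g(Q):=\sigma^2\max_\omega\|ZH_Q\|_{\rm r}^2,\qquad V_\sigma(Q):=\int\frac{\|H_Q\|_{\rm r}^2}{1-\sigma^2\|ZH_Q\|_{\rm r}^2},$$

with $V_\sigma(Q):=\infty$ if $g(Q)\ge1$. Both functions are convex. For $V_\sigma$, this is because $\|X\|_{\rm r}^2/s$ is jointly convex and decreasing in $s>0$, while the denominator is concave in $Q$. Put

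$$\beta_*:=\inf_Q\max_\omega\|ZH_Q\|_{\rm r},\qquad V_*:=\inf_QV_\sigma(Q).\tag{3.1}$$

For an integer $N$, let

$$\mathcal Q_N:=\Big\{\sum_{k=1}^NQ_kz^k:\ Q_k\text{ real},\ \|Q_k\|\le N\Big\}.$$

**Algorithm 1.** *Given $\varepsilon\in(0,1/2]$, let $N=\lceil(\kappa/\varepsilon)^{c_1}\rceil$, with $c_1$ as in Theorem 3 below.*

1. *Find $Q^\circ\in\mathcal Q_N$ that minimizes $g$ to accuracy $1/(8N)$. If only stability is required, or if $g(Q^\circ)>1-3/(4N)$, return $K_{Q^\circ}$.*
2. *Otherwise, minimize $V_\sigma$ to accuracy $\varepsilon/4$ over $\{Q\in\mathcal Q_N:g(Q)\le1-1/(2N)\}$, and return the corresponding $K_Q$.*

The controller returned has order at most $n+N\dim y$.

Under (A2) and for $\sigma\le\kappa$, the number of arithmetic operations is polynomial in $N$ and the plant dimensions. Indeed, on the sets in question the expressions defining $g$ and $V_\sigma$ are $N^c$-Lipschitz in $\omega$ and in the coefficients $Q_k$. A frequency grid of polynomial size therefore suffices. Each feasible set lies in a ball of polynomial radius and contains a known ball of radius $N^{-c}$; in Step 2, its centre is a slightly shrunken $Q^\circ$. Hence the ellipsoid method applies (Grötschel, Lovász, & Schrijver, 1988). Theorem 4 will need only $g\le1-1/(4N)$, which leaves room for the discretization error.

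## 4. Determinants and closed-loop instability

Assumptions (A1) and (A2) are not used in this section. In particular, $q$ is arbitrary.

### 4.1. The second moment

For $M\in\mathbb C^{q\times p}$, let $e_k(M^*M)$ be the $k$th elementary symmetric function of the eigenvalues of $M^*M$. Define

$$\Phi(M):=\sum_{k=0}^pk!\,e_k(M^*M)=\int_0^\infty e^{-t}\det(I+tM^*M)\,dt,\qquad\Psi(M):=\ln\Phi(M).$$

Note that $\Psi$ is nonnegative and increases with $M^*M$. Moment identities like (i) below are well known; see Fyodorov and Khoruzhenko (2007). Bordenave, Chafaï, and García-Zelada (2022) use the same orthogonality to study spectral radii.

**Lemma 1.**

(i) $E|\det(I-\Xi M)|^2=\Phi(M)$.

(ii) *If $\|M\|_F\le1$, then $\Phi(M)\le p+1$.*

(iii) $\ln\det(I+tM^*M)\le t+\Psi(M)$ *for all $t\ge0$.*

**Proof.** By the Cauchy–Binet formula,

$$\det(I-\Xi M)=\sum_{|S|=|S'|}(-1)^{|S|}\det\Xi_{S,S'}\det M_{S',S}.$$

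Distinct minors of $\Xi$ are orthogonal random variables, and a minor of order $k$ has second moment $k!$. The squared moduli of the minors of order $k$ of $M$ sum to $e_k(M^*M)$. This proves (i). Part (ii) follows from $k!e_k\le e_1^k$. For (iii), restrict the integral defining $\Phi$ to $[t,\infty)$. □

### 4.2. A uniform lower bound

**Theorem 1.** *There is an absolute constant $c_0$ such that, for all $p,q$ and all $M\in\mathbb C^{q\times p}$,*

$$E\left[\left(\frac{|\det(I-\Xi M)|^2}{\Phi(M)}\right)^{-1/8}\right]\le(p+1)^{c_0}.\tag{4.1}$$

**Remarks.** Together with Lemma 1(i), this says that the squared determinant is typically within a polynomial factor of its mean, whatever $M$ may be. General inequalities for polynomials of degree $p$ lose a factor exponential in $p$, which would be useless below. For earlier concentration results for determinants, under hypotheses on the deterministic part, see Costello and Vu (2009) and Ben Arous, Bourgade, and McKenna (2022). Exposing one row at a time is a classical device. The additional observation here is that antisymmetry always provides a row whose exposure barely changes the conditional second moment.

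We use two facts from Carbery and Wright (2001). If $P$ is a nonzero real polynomial of degree at most two in a random vector with a log-concave density, then

$$EP^4\le c\,(EP^2)^2,\qquad \Pr\{|P|\le t\,E|P|\}\le c\sqrt t\quad(t>0).\tag{4.2}$$

**Lemma 2.** *Let $\xi\in\mathbb R^q$ be distributed as a row of $\Xi$. Let $(\alpha,b)\in\mathbb C\times\mathbb C^q$ be square integrable and independent of $\xi$. Put*

$$W=E\big[\,|\alpha+\xi^Tb|^2\,\big|\,\xi\big],\qquad\lambda=\max_{u\in\mathbb R^q,\ \|u\|=1}E|u^Tb|^2 .$$

*If $EW=1$, then $EW^{-1/8}\le1+c\lambda$.*

**Proof.** Write $W=a_0+2a^T\xi+\xi^TG\xi$, where $a_0=E|\alpha|^2$, $a=\operatorname{Re}E\bar\alpha b$ and $G=\operatorname{Re}Ebb^*\succeq0$. Then $a_0+\operatorname{tr}G=1$ and $\|G\|=\lambda$. Hence $\|G\|_F^2\le\lambda$, and $\|a\|^2\le\lambda$ by the Cauchy–Schwarz inequality. The entries of $\xi$ are independent with bounded fourth moments, so $E(W-1)^2\le c\lambda$. By (4.2),

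$$E(W-1)^4\le c\lambda^2,\qquad EW^{-1/4}\le c.$$

For every $w>0$,

$$w^{-1/8}\le1-\tfrac18(w-1)+c(w-1)^2+w^{-1/8}\,\mathbf 1_{\{w<1/2\}} .$$

Substitute $W$ and take expectations. The last term contributes at most $(EW^{-1/4})^{1/2}(16E(W-1)^4)^{1/2}\le c\lambda$. □

**Proof of Theorem 1.** Fix arbitrary values for the rows of $\Xi$ outside a set $S$ of size $r$. Let $P$ denote $\det(I-\Xi M)$ as a function of the remaining rows $\xi_i$, $i\in S$. We show by induction on $r$ that, whenever $E|P|^2>0$,

$$E\big(|P|^2/E|P|^2\big)^{-1/8}\le\prod_{j=1}^r(1+c/j),\tag{4.3}$$

with $c$ as in Lemma 2. The case $r=0$ is trivial, and the case $r=p$ gives (4.1).

Scale $P$ so that $E|P|^2=1$. By linearity of the determinant in each row, $P=\sum_{J\subseteq S}P_J$, where $P_J$ is an *alternating* multilinear form in $(\xi_i)_{i\in J}$. These terms are orthogonal, so $\sum_JE|P_J|^2=1$.

Let $\phi$ be a complex-valued alternating $k$-linear form on $\mathbb R^q$. Complete a unit vector $u=u_1$ to an orthonormal basis $u_1,\dots,u_q$. The rows are independent with identity covariance, so

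$$E|\phi(\xi_1,\dots,\xi_k)|^2=\sum_{j_1,\dots,j_k}|\phi(u_{j_1},\dots,u_{j_k})|^2 .$$

In a nonzero term the index $1$ occurs at most once, and each of its $k$ possible positions contributes the same total. Therefore

$$E|\phi(u,\xi_2,\dots,\xi_k)|^2\le\frac1k\,E|\phi(\xi_1,\dots,\xi_k)|^2.\tag{4.4}$$

For $i\in S$, write $P=\alpha_i+\xi_i^Tb_i$, where $\alpha_i$ and $b_i$ depend only on the other rows. Then $u^Tb_i$ is the sum, over $J\ni i$, of $P_J$ with $\xi_i$ replaced by $u$. This sum is again orthogonal, so (4.4) gives

$$\lambda_i:=\max_{\|u\|=1}E|u^Tb_i|^2\le\sum_{J\ni i}\frac{E|P_J|^2}{|J|}.$$

Summing over $i$ gives $\sum_{i\in S}\lambda_i\le1$. Choose $i$ with $\lambda_i\le1/r$, and let $W=E[|P|^2\mid\xi_i]$. By Lemma 2, $EW^{-1/8}\le1+c/r$, and in particular $W>0$ almost surely. The induction hypothesis, applied conditionally on $\xi_i$, gives

$$E\big[\,|P|^{-1/4}\mid\xi_i\big]\le W^{-1/8}\prod_{j<r}(1+c/j).$$

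Taking expectations proves (4.3). □

### 4.3. The total instability of the closed loop

Let $h(\Delta,K):=\sum_i\max\{0,\ln|\lambda_i|\}$, where $\lambda_i$ are the eigenvalues of $A_K^\Delta$. Put

$$\delta(t):=2(p+1)^{c_0}e^{-t/8}.$$

**Theorem 2.** *For every plant (2.1), every $K\in\mathcal K$ and every $t>0$,*

$$\Pr\Big\{\Big|2h(\Delta,K)-2h(0,K)-\int\Psi(\sigma p^{-1/2}ZH_K)\Big|\ge t\Big\}\le\delta(t).$$

**Remarks.** The error is of order $\ln p$, whatever the order, gain and stability margin of the controller. No union bound over frequencies is needed.

**Proof.** Jensen's formula gives $h(\Delta,K)=\int\ln|\det(I-zA_K^\Delta)|$. By (2.2),

$$2h(\Delta,K)-2h(0,K)=\int\ln|\det(I-\Delta ZH_K)|^2.\tag{4.5}$$

Let $X=\Psi(\sigma p^{-1/2}ZH_K)-\ln|\det(I-\Delta ZH_K)|^2$. On the circle, both terms are logarithms of nonzero rational functions, so they are integrable. Except at the poles of $H_K$, Theorem 1 gives $Ee^{X/8}\le(p+1)^{c_0}$, and Lemma 1 gives $Ee^{-X}=1$. By convexity of the exponential, the same upper bounds hold with $\int X$ in place of $X$. Now apply Markov's inequality to each tail. □

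### 4.4. The defect of a controller

**Definition 1.** Let $K\in\mathcal K$, and let $\rho$ be either a positive integrable function on the circle or the constant $\infty$. The *defect* of the pair $(K,\rho)$ is

$$\mathcal D(K,\rho):=2h(0,K)+\int\Psi(p^{-1/2}\Gamma_\rho H_K),\qquad\text{where }\ \Gamma_\rho:=\begin{bmatrix}\sigma Z\\ \rho^{-1/2}I\end{bmatrix}.$$

The function $\rho$ is a budget for the cost at each frequency. By Lemma 1(ii),

$$K\in\mathcal K_0\ \text{ and }\ \sigma^2\|ZH_K\|_{\rm r}^2+\frac{\|H_K\|_{\rm r}^2}{\rho}\le1\ \text{ on the circle}\quad\Longrightarrow\quad\mathcal D(K,\rho)\le\ln(p+1).\tag{4.6}$$

The next lemma shows that even a very small probability of success limits the defect.

**Lemma 3.** *Let $K\in\mathcal K$, $t>0$ and $0\le V_0<\infty$.*

(a) *If $K$ stabilizes with probability greater than $\delta(t)$, then $\mathcal D(K,\infty)\le t$.*

(b) *If $\Pr\{V(\Delta,K)\le V_0\}>\delta(t)$, then there is a $\rho$ with $\int\rho\le V_0+1/p$ and*

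$$\mathcal D(K,\rho)\le t+\ln(p+1)+16\ln(pV_0+1).$$

**Proof.** Part (a) follows from Theorem 2, because $h(\Delta,K)=0$ for a stable loop.

For (b) we use a random version of the fictitious performance block of Doyle, Wall, and Stein (1982). Write $H=H_K$. Let $\Xi'$ be an independent $p\times\dim v$ matrix with the same entry law as $\Xi$. For $j>0$ put $M_j=p^{-1/2}\Gamma_{j/p}H$. Then

$$\det(I-[\Xi\ \ \Xi']M_j)=\det(I-j^{-1/2}\Xi'R)\,\det(I-\Delta ZH).$$

By Lemma 1(i), at each frequency other than a pole of $H$,

$$E\big[\,|\det(I-[\Xi\ \ \Xi']M_j)|^2\,\big|\,\Xi\big]=|\det(I-\Delta ZH)|^2\,\Phi(j^{-1/2}R).\tag{4.7}$$

Let $Y_j$ be the right side divided by $\Phi(M_j)$. Theorem 1 and the conditional Jensen inequality give $EY_j^{-1/8}\le(p+1)^{c_0}$. Hence $Y:=\sum_{j=1}^\infty j^{-2}Y_j^{-1/8}$ satisfies $\Pr\{\int Y>e^{t/8}\}\le\delta(t)$.

There is therefore a $\Delta$ for which both $V(\Delta,K)\le V_0$ and $\int Y\le e^{t/8}$. Fix it, and put $j(\omega)=\lfloor\|R\|_F^2\rfloor+1$ and $\rho=j/p$. Then $\int j\le pV_0+1$. Also $\Phi(j^{-1/2}R)\le p+1$ and $Y_j^{-1}\le(j^2Y)^8$, so

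$$\Psi(M_j)\le\ln|\det(I-\Delta ZH)|^2+\ln(p+1)+16\ln j+8\ln Y$$

almost everywhere. By (4.5), the first term on the right has integral $-2h(0,K)$. Integrating, and using concavity of the logarithm for the last two terms, proves (b). □

## 5. Reduction to the convex programs

### 5.1. Rounding an arbitrary controller

**Theorem 3.** *There is an absolute constant $c_1\ge2$ with the following property. Assume (A1), (A2), $1/\kappa\le\sigma\le2\kappa$ and $0<\varepsilon\le1/2$. Let $N=\lceil(\kappa/\varepsilon)^{c_1}\rceil$, and suppose that $\mathcal D(K,\rho)\le p/N$ for some $K\in\mathcal K$.*

(a) *If $\rho=\infty$, then some $Q\in\mathcal Q_N$ satisfies $\sigma\max_\omega\|ZH_Q\|_{\rm r}\le1+\varepsilon/2$.*

(b) *If $\int\rho\le2/\varepsilon$, then some $Q\in\mathcal Q_N$ satisfies $g(Q)\le1-1/N$ and $V_\sigma(Q)\le\int\rho+\varepsilon/4$.*

**Remarks.** The proof first removes the unstable poles and large singular values of the Youla parameter. The resulting error is small on average over frequency. Smoothing then makes it small at every frequency, and a final step produces a strict margin.

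**Proof.** Write $a\lesssim b$ if $a\le(\kappa/\varepsilon)^cb$ for an absolute constant $c$. Let $m$ be a positive integer to be chosen at the end, put $\tau=m^{-3}$, and suppose that $N\ge\tau^{-4}$. No implied constant below depends on $m$ or $N$.

In case (b), replace $\rho$ by $\rho+\varepsilon/8$. This does not increase the defect, and now $\int\rho\le3/\varepsilon$. In both cases $\|\Gamma_\rho\|\lesssim1$. Let $Q$ be the possibly unstable parameter of $K$ in (2.4), and put

$$H=H_K,\qquad G=\Gamma_\rho H,\qquad\chi=\Psi(p^{-1/2}G)/p.$$

Lemma 1(iii) and the hypothesis give

$$\frac1p\ln\det(I+tG^*G)\le t+\chi\quad(t\ge0),\qquad\frac{2h(0,K)}p+\int\chi\le\tau^4.\tag{5.1}$$

*Step 1: A stable and bounded parameter.* By (A1), $ZT_2Q=(ZH-ZT_1)T_3^*$. By (A2), it follows that $Q^*Q\preceq a(I+T_3G^*GT_3^*)$ with $a=2\kappa^6$. Since $T_3$ is a contraction and $\dim y\le p$,

$$\frac1p\ln\det(I+\tau^2Q^*Q)\le\ln(1+a\tau^2)+\frac1p\ln\det(I+a\tau^2G^*G)\le2a\tau^2+\chi.\tag{5.2}$$

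Take a normalized right coprime factorization $\tau Q=U_1U^{-1}$ (Vidyasagar, 1985). Thus $U$ and $U_1$ are real, rational and stable, $U^*U+U_1^*U_1=I$ on the circle, and the zeros of $\det U$ in the disc are the poles of $Q$ there, with multiplicity. In particular $U(0)$ is invertible. After multiplying both factors on the right by an orthogonal matrix, we may take $U(0)$ symmetric and positive definite.

On the circle, $|\det U|^{-2}=\det(I+\tau^2Q^*Q)$. Use in turn $\|U\|\le1$, the inequality $1-x\le-\ln x$, and Jensen's formula with the description of the poles of $Q$ after (2.4). This gives

$$\int\|I-U\|_F^2\le2\operatorname{tr}(I-U(0))\le-2\ln\det U(0)\le2h(0,K)+\int\ln\det(I+\tau^2Q^*Q).$$

By (5.1) and (5.2),

$$\int\|I-U\|_{\rm r}^2\lesssim\tau^2.\tag{5.3}$$

Put $Q'=QU=U_1/\tau$ and $H'=H_{Q'}$. Then $Q'$ is stable, $Q'(0)=0$ and $\|Q'\|\le1/\tau$. On the circle define $\hat U=I-T_3^*(I-U)T_3$. By (A1), $\hat U$ is a contraction, $T_3\hat U=UT_3$, and $\|I-\hat U\|_{\rm r}=\|I-U\|_{\rm r}$. Consequently

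$$H\hat U=T_1\hat U+T_2Q'T_3,\qquad H'=H\hat U+T_1(I-\hat U).\tag{5.4}$$

The first identity shows that $\|G\hat U\|\le b/\tau$ with $b\lesssim1$. Since $\hat U$ is a contraction, the first inequality in (5.1) also holds for $G\hat U$. Apply it with $t=\tau^3$, and use $\ln(1+x)\ge x/(1+x)$ for each eigenvalue, to obtain

$$\|G\hat U\|_{\rm r}^2\le(1+b^2\tau)(1+\chi/\tau^3).$$

Now use the second identity in (5.4), together with $(x+y)^2\le(1+\tau)x^2+2y^2/\tau$. In view of (5.1) and (5.3), we get

$$\sigma^2\|ZH'\|_{\rm r}^2+\frac{\|H'\|_{\rm r}^2}{\rho}\le1+\eta,\qquad\text{where }\eta\ge0,\quad\int\eta\lesssim\tau.\tag{5.5}$$

*Step 2: Smoothing.* Let $\theta\in[-\pi,\pi]$ have the Jackson density, which is proportional to $(\sin(m\theta/2)/\sin(\theta/2))^4$. Denote averages over $\theta$ by $\langle\cdot\rangle$. The density is an even trigonometric polynomial of degree less than $2m$. It is bounded by $cm$, and $\langle\theta^2\rangle\le c/m^2$.

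For a function $X$ of frequency, put $\bar X(\omega)=\langle X(\omega+\theta)\rangle$. Define $Q''=\bar Q'$ and $H''=H_{Q''}$. Then $Q''$ is a real polynomial in $z$ of degree less than $2m$, with no constant term and with coefficients of norm at most $m^3$. Hence $Q''\in\mathcal Q_N$.

Fix $\omega$, and put $s^2=\langle\|ZH'(\omega+\theta)-Z\bar H'(\omega)\|_{\rm r}^2\rangle$. Average (5.5), using the variance identity for the first term and joint convexity for the second. This gives

$$\|\Gamma_{\bar\rho}\bar H'\|_{\rm r}^2+\sigma^2s^2\le1+\bar\eta,\qquad\bar\eta\lesssim m\tau=m^{-2}.\tag{5.6}$$

We next compare $\bar H'$ with $H''$. Put $Y(\theta)=Q'(\omega+\theta)-Q''(\omega)$ and $s_1^2=\langle\|Y\|_{\rm r}^2\rangle$, and note that $\langle Y\rangle=0$. By (A1) and (A2), $\|X\|_{\rm r}\le\kappa\|ZT_2XT_3\|_{\rm r}$ for every $X$. Together with (5.5), this gives $\langle\|Q'(\omega+\theta)\|_{\rm r}^2\rangle\lesssim1+\bar\eta\lesssim1$. Therefore $\|Q''(\omega)\|_{\rm r}\lesssim1$ and $s_1\lesssim1$.

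Now write

$$H'(\omega+\theta)-H''(\omega)=P(\theta)+T_2(\omega+\theta)Y(\theta)T_3(\omega+\theta),\tag{5.7}$$

where $P(\theta)=T_1(\omega+\theta)+T_2(\omega+\theta)Q''(\omega)T_3(\omega+\theta)-H''(\omega)$. We have $P(0)=0$, and the first two derivatives of $P$ are $\lesssim1$ in the norm $\|\cdot\|_{\rm r}$. Since $\langle\theta\rangle=0$,

$$\|\langle P\rangle\|_{\rm r}\lesssim m^{-2},\qquad\langle\|P\|_{\rm r}^2\rangle^{1/2}\lesssim m^{-1}.$$

Subtracting $T_2(\omega)Y(\theta)T_3(\omega)$ from the last term of (5.7) does not change its average, and leaves a matrix of size $\lesssim|\theta|\,\|Y(\theta)\|_{\rm r}$. Averaging (5.7) therefore gives

$$\|\bar H'-H''\|_{\rm r}\lesssim s_1/m+m^{-2}\lesssim1/m.\tag{5.8}$$

Multiply (5.7) by $Z$ and take root mean squares over $\theta$. This shows that $s_1\lesssim s+1/m$. Substituting back into (5.8) gives $\|\bar H'-H''\|_{\rm r}\lesssim s/m+m^{-2}$. By (5.6), there are $b_1,b_2\lesssim1$ such that

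$$\|\Gamma_{\bar\rho}H''\|_{\rm r}^2\le1-\sigma^2s^2+b_1\Big(\frac sm+\frac1{m^2}\Big)\le1+\frac{b_2}{m^2}.\tag{5.9}$$

The last step maximizes over $s$ and uses $\sigma\ge1/\kappa$. The bound holds at every frequency. Part (a) follows once $b_2/m^2\le\varepsilon$.

*Step 3: A strict margin in case* (b). Put $\alpha_1=\sigma^2\|ZH''\|_{\rm r}^2$ and $\alpha_2=\|H''\|_{\rm r}^2/\bar\rho$. We have $\bar\rho\le cm\int\rho\lesssim m$ and $\alpha_1\le\sigma^2\kappa^2\bar\rho\,\alpha_2$. Hence $\alpha_2\ge(\alpha_1+\alpha_2)/(b_3m)$, where $1\le b_3\lesssim1$. Let $\zeta=\varepsilon^2/24$. If $m\ge4b_2b_3/\zeta$, then (5.9) gives

$$\alpha_1+\frac{\alpha_2}{1+\zeta}\le\Big(1+\frac{b_2}{m^2}\Big)\Big(1-\frac{\zeta}{2b_3m}\Big)\le1-\frac{\zeta}{4b_3m}.$$

Thus $g(Q'')\le1-1/N$, provided that $N\ge4b_3m/\zeta$. The same inequality gives $\|H''\|_{\rm r}^2/(1-\alpha_1)\le(1+\zeta)\bar\rho$, so

$$V_\sigma(Q'')\le(1+\zeta)\int\rho\le\int\rho+\varepsilon/8 .$$

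Allowing for the initial increase of $\rho$, this is (b).

All the conditions are met by taking first $m$, and then $N$, to be sufficiently large fixed powers of $\kappa/\varepsilon$, rounded up. □

### 5.2. Performance of the convex designs

We use the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3.2) in the following form. Let $X=X_0+\sum_k\xi_kX_k$, where the $X_k$ are deterministic Hermitian $d\times d$ matrices, and the $\xi_k$ are independent, bounded, centred real variables of variance one. Let $X_{\rm free}=X_0\otimes1+\sum_kX_k\otimes s_k$, where $(s_k)$ is a free semicircular family. Put

$$a_1=\Big\|\sum_{k\ge1}X_k^2\Big\|^{1/2},\qquad a_2=\|\operatorname{Cov}(X)\|^{1/2},\qquad a_3=\operatorname{ess\,sup}\max_{k\ge1}\|\xi_kX_k\|,$$

where $\operatorname{Cov}(X)$ is the covariance matrix of the entries of $X$. Then, with probability at least $1-2de^{-t}$, every eigenvalue of $X$ lies within distance

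$$c\big\{(a_1a_2)^{1/2}(\ln d)^{3/4}+a_2t^{1/2}+a_3^{1/3}a_1^{2/3}t^{2/3}+a_3t\big\}\tag{5.10}$$

of the spectrum of $X_{\rm free}$.

**Theorem 4.** *There is an absolute constant $c_2$ with the following property. Assume (A2), $\sigma\le\kappa\le N$ and $p\ge N^{c_2}$. Let $Q\in\mathcal Q_N$ satisfy $g(Q)\le1-1/(4N)$. Then, with probability at least $1-\exp(-p^{1/13})$, the controller $K_Q$ stabilizes the plant and*

$$V(\Delta,K_Q)\le V_\sigma(Q)+1/N.$$

**Proof.** Put $H=H_Q$ and $M=ZH$. By the maximum principle, $\|H\|$, $\|M\|$ and $\|dM/dz\|$ are at most $N^c$ on the closed disc, and $\sigma^2\|M\|_{\rm r}^2\le1-1/(4N)$ there.

*Stability.* Replace by zero any entry of $\Xi$ whose modulus exceeds $p^{1/12}$. Log-concave laws have exponential tails, so this changes $\Xi$ with probability at most $cpq\exp(-p^{1/12}/c)$. The entries of the modified $\Delta$ are i.i.d. and centred, with variance $s\le\sigma^2/p$.

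Fix $z$ in the closed disc. Let $X$ be the Hermitian dilation of $I-\Delta M(z)$; its eigenvalues are plus and minus the singular values of that matrix. Realize the semicircular family as $\ell_{ij}+\ell_{ij}^*$, where the $\ell_{ij}$ are the creation operators on the full Fock space. These are isometries with mutually orthogonal ranges. With $E_{ij}$ the $p\times q$ matrix units, $X_{\rm free}$ is the dilation of $I-(S_++S_-)M$, where

$$S_+=\sqrt s\sum_{i,j}E_{ij}\otimes\ell_{ij},\qquad S_-=\sqrt s\sum_{i,j}E_{ij}\otimes\ell_{ij}^* .$$

For complex matrices $Y$ of the appropriate sizes, direct multiplication gives

$$S_+^*YS_+=s(\operatorname{tr}Y)I,\qquad S_-YS_-^*=s(\operatorname{tr}Y)I,\qquad S_-MS_+=sM^T .$$

Let $\beta=\sqrt s\,\|M\|_F\le1-1/(8N)$. The first two identities give $\|(S_+M)^k\|\le\sigma\|M\|\beta^{k-1}$ for $k\ge1$, and $\|S_-M\|=\beta$. So $I-S_+M$ and $I-S_-M$ have inverses of norm at most $N^c$. The third identity gives

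$$I-(S_++S_-)M=(I-S_-M)(I-S_+M)-sM^TM,$$

and the last term has norm at most $N^c/p$. For $c_2$ large, the spectrum of $X_{\rm free}$ is therefore at distance at least $N^{-c}$ from zero.

For our matrix $X$ we have $d=2p$ and

$$a_1\le\sigma\|M\|,\qquad a_2\le\sqrt2\,\sigma\|M\|p^{-1/2},\qquad a_3\le\sigma\|M\|p^{-5/12}.$$

With $t=p^{1/12}$, the distance (5.10) is at most $N^cp^{-1/12}$. Apply this at each point of a $p^{-2}$-net of the disc with at most $cp^4$ points. The modified $\Delta$ has norm at most $p$, so $I-\Delta M(z)$ differs by at most $N^c/p$ from its value at the nearest net point.

For $c_2$ large we conclude that, with probability at least $1-\frac12\exp(-p^{1/13})$, the original $\Delta$ satisfies $\|(I-\Delta M(z))^{-1}\|\le N^c$ on the whole closed disc. On this event the loop is stable by (2.2), and $\|R\|\le N^c$.

*Cost.* Put $\rho=\|H\|_{\rm r}^2/(1-\sigma^2\|M\|_{\rm r}^2)+1/(2N)$, so that $\|\Gamma_\rho H\|_{\rm r}\le1$. Apply (4.7) with $j=p\rho(\omega)$. By Lemma 1(i) and (ii),

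$$E\int|\det(I-\Delta M)|^2\,\Phi\big((p\rho)^{-1/2}R\big)\le p+1 .$$

Outside an event of probability $(p+1)e^{-\sqrt p}$, this integral is at most $e^{\sqrt p}$. If the loop is also stable, then $\int\ln|\det(I-\Delta M)|=0$ by (4.5). Jensen's inequality then yields $\int\Psi((p\rho)^{-1/2}R)\le\sqrt p$.

Finally, apply Lemma 1(iii) with $t=p^{3/4}\rho$ to get

$$\int\ln\det(I+p^{-1/4}R^*R)\le p^{3/4}\int\rho+\sqrt p .$$

Since $\|R\|\le N^c$ and $\ln(1+x)\ge x/(1+x)$, it follows that

$$V(\Delta,K_Q)\le(1+N^cp^{-1/4})\Big(\int\rho+p^{-1/4}\Big).$$

Here $\int\rho=V_\sigma(Q)+1/(2N)\le N^c$, so the claim follows for $c_2$ large. □

## 6. Robust stabilization

In this section and the next, $c_3\ge13$ is an absolute constant that is sufficiently large in terms of $c_0,c_1,c_2$. The integer $N$ is that of Algorithm 1; note that $N\ge8/\varepsilon$.

**Theorem 5.** *Assume (A1) and (A2), and let*

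$$1/\kappa\le\sigma\le\kappa,\qquad0<\varepsilon\le1/2,\qquad p\ge(\kappa/\varepsilon)^{2c_3}.\tag{6.1}$$

(a) *If $\sigma\beta_*\ge1+\varepsilon$, then every $K\in\mathcal K$ stabilizes the plant with probability at most $\exp(-(\varepsilon/\kappa)^{c_3}p)$.*

(b) *If $\sigma\beta_*\le1-\varepsilon$, then the controller from Step 1 of Algorithm 1 stabilizes the plant with probability at least $1-\exp(-p^{1/13})$.*

**Remarks.** Part (a) concerns stability alone, with no requirement on margin or performance. The threshold $1/\beta_*$ does not depend on the law of the entries. Outside the window $|\sigma\beta_*-1|<\varepsilon$, the algorithm minimizes the probability of instability over $\mathcal K$ to within $\exp(-p^{1/13})$.

**Proof.** (a) Suppose that $K$ stabilizes with probability greater than $\delta(p/N)$. Then $\mathcal D(K,\infty)\le p/N$ by Lemma 3(a). Theorem 3(a) gives $\sigma\beta_*\le1+\varepsilon/2$, a contradiction. Under (6.1) we have $\delta(p/N)\le\exp(-(\varepsilon/\kappa)^{c_3}p)$.

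(b) Put $\sigma'=(1+\varepsilon)\sigma$. Then $\sigma'\le2\kappa$ and $\sigma'\beta_*<1$, so some $K\in\mathcal K_0$ satisfies $\sigma'\|ZH_K\|_{\rm r}\le1$ on the circle. By (4.6), the defect of $(K,\infty)$, computed with $\sigma'$, is at most $\ln(p+1)\le p/N$. Theorem 3(a), applied with $\sigma'$, gives a $Q\in\mathcal Q_N$ with

$$g(Q)\le\Big(\frac{1+\varepsilon/2}{1+\varepsilon}\Big)^2\le1-\frac\varepsilon3\le1-\frac1N .$$

Hence $g(Q^\circ)\le1-7/(8N)$, and Theorem 4 applies. □

## 7. $H_2$-norm minimization

**Theorem 6.** *Assume (A1), (A2) and (6.1).*

(a) *For every $K\in\mathcal K$,*

$$\Pr\big\{V(\Delta,K)\le\min(V_*,1/\varepsilon)-\varepsilon\big\}\le\exp(-(\varepsilon/\kappa)^{c_3}p).$$

(b) *If $V_*\le1/\varepsilon$, then the controller $\hat K$ returned by Algorithm 1 satisfies*

$$\Pr\{V(\Delta,\hat K)\le V_*+\varepsilon\}\ge1-\exp(-p^{1/13}).$$

**Remarks.** No window around the stability threshold is excluded here. When $V_*\le1/\varepsilon$, the theorem says more than optimality on average: any given competitor improves on $\hat K$ by $2\varepsilon$ only on a vanishing fraction of the plants.

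**Proof.** (a) Let $V_0=\min(V_*,1/\varepsilon)-\varepsilon$, which we may assume nonnegative. Suppose the probability exceeds $\delta(p/(2N))$. By Lemma 3(b) and (6.1), there is a $\rho$ with $\int\rho\le V_0+1/p\le2/\varepsilon$ and $\mathcal D(K,\rho)\le p/N$. Theorem 3(b) then gives

$$V_*\le V_0+1/p+\varepsilon/4<\min(V_*,1/\varepsilon),$$

which is impossible. Under (6.1), $\delta(p/(2N))$ is at most the stated bound.

(b) Choose a stable $Q$ with $V_\sigma(Q)\le V_*+\varepsilon/8$. Let $\rho$ be the integrand of $V_\sigma(Q)$ plus $\varepsilon/8$. Then $\int\rho\le V_*+\varepsilon/4\le2/\varepsilon$, and $\mathcal D(K_Q,\rho)\le\ln(p+1)\le p/N$ by (4.6). By Theorem 3(b), $\mathcal Q_N$ contains a point with $g\le1-1/N$ and $V_\sigma\le V_*+\varepsilon/2$. The algorithm therefore reaches Step 2, and returns a point with $V_\sigma\le V_*+3\varepsilon/4$. Since $1/N\le\varepsilon/4$, Theorem 4 completes the proof. □

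**Corollary 1.** *Assume (A1), (A2), $1/\kappa\le\sigma\le\kappa$, $0<\varepsilon\le1$ and $p\ge(16\kappa/\varepsilon^2)^{2c_3}$. Let $\hat K$ be returned by Algorithm 1, run with accuracy $\varepsilon^2/16$. Then the objective (2.3) satisfies*

$$\Big|\inf_{K\in\mathcal K}f(K)-\varphi(V_*)\Big|\le\varepsilon,\qquad f(\hat K)\le\inf_{K\in\mathcal K}f(K)+\varepsilon .$$

*Thus $\hat K$ attains a Type 1 near minimum over controllers of all orders.*

**Proof.** We have $|\varphi(a)-\varphi(b)|\le|a-b|^{1/2}$ and $1-\varphi(a)\le a^{-1/2}$. Hence Theorem 6(a) gives, for every $K$,

$$f(K)\ge\varphi(V_*)-\varepsilon/2-e^{-\sqrt p}.$$

If $V_*\le16/\varepsilon^2$, then Theorem 6(b) gives

$$f(\hat K)\le\varphi(V_*)+\varepsilon/4+\exp(-p^{1/13}).$$

Otherwise the same bound holds because $f\le1\le\varphi(V_*)+\varepsilon/4$. The two exponential terms sum to at most $\varepsilon/4$. □

## 8. Conservatism and scope

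The results measure how conservative worst-case design is. Let $B_1=I$ and $Zv=x$, so that the state matrix is $A+\Delta$ and $p=n$. Suppose that some $K\in\mathcal K$ stabilizes the plant for *every* $\Delta$ with $|\Delta_{ij}|\le a$. Take $\Delta=t\mathbf 1\mathbf 1^T$ with $|t|\le a$, where $\mathbf 1$ is the vector of ones. By (2.2), the function

$$\mathbf 1^TZH_K(z)\mathbf 1=nz+O(z^2)$$

is analytic in the disc and omits all real numbers of modulus at least $1/a$. The map $2z/(a(1+z^2))$ takes the disc conformally onto the complement of those numbers. Schwarz's lemma therefore gives $a\le2/n$. By Theorem 5, the critical half-width for uniform entries is instead $\sqrt3/(\beta_*\sqrt n)$, where $1\le\beta_*\le\kappa^2$. For bounded $\kappa$, accepting a vanishing risk thus widens the admissible intervals by a factor of order at least $\sqrt n$.

The threshold can sometimes be found by hand. Consider $x_{t+1}=Ax_t+(I+\Delta)u_t+d_t$ under state feedback, with $v=(x,u)$ and $Zv=u$. Let $A$ be diagonal, with a fraction $\mu$ of its diagonal entries equal to $\lambda>1$ and the others zero. With $F=-A$ and $L=I$,

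$$ZH_Q=-zA+(I-zA)Q .$$

At $z=1/\lambda$, a fraction $\mu$ of the diagonal entries of $ZH_Q/z$ equal $-\lambda$. The maximum principle gives $\beta_*\ge\lambda\sqrt\mu$, and $Q=0$ attains this value. The critical level is therefore $\sigma=1/(\lambda\sqrt\mu)$. Since $\|\Delta\|$ is close to $2\sigma$, the unscaled small-gain theorem reaches only $1/(2\lambda)$.

The restrictions are as follows.

1. The entries of $\Delta$ have a common law. Row and column scalings can be absorbed into $B_1$, $D_2$ and $Z$, but arbitrary patterns of interval widths are not covered.
2. The $H_2$ results require the disturbance to enter with the uncertainty, as in (2.1). This structure occurs, for example, in the posterior law of $[A\ \ B_2]$ from state data, with a flat prior and Gaussian noise of known covariance.
3. Time-varying and adaptive controllers are not considered, nor is the $H_\infty$ cost.
4. The exponent $c_3$ has not been optimized, and the dimension required by (6.1) is far beyond practical sizes. Theorems 1–3 hold in every dimension.

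## 9. Conclusions

For large, well-conditioned plants with a block of i.i.d. symmetric log-concave errors, two average-case synthesis problems have been reduced to convex programs. The first program locates the uncertainty level beyond which no strictly causal linear time-invariant controller has an appreciable chance of stabilizing the plant. The second gives the optimal expected $H_2$ cost when the disturbance enters with the uncertainty, and a controller that nearly attains it is computed deterministically in polynomial time. In this setting, the passage from the worst case to the average makes the *optimization* tractable, as well as the evaluation of the cost. It remains open whether the same is true for general interval widths and for the $H_\infty$ cost.
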